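# Local density of states correlations in the Lévy-Rosenzweig-Porter ensemble at and near the marginal index μ = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

**We compute the correlation function of the local density of states in the Lévy-Rosenzweig-Porter ensemble at weak hopping, for smooth diagonal disorder and with the infinite-size limit taken first. The existing theory needs a fixed tail index $1<\mu<2$. We give a rigorous theory that is uniform as $\mu\to1$ and continues below $\mu=1$. The typical level width is asymptotic to $e^{-T}$ times an explicit prefactor, where $T$ is the blow-up time of the flow $r'=g+(\mu-1)r+r^2$ and $g\to0$ is the dimensionless coupling. This holds for $\mu\ge1$ bounded away from 2, and for $\mu<1$ when $g-(1-\mu)^2/4\gg g^{4/3}$. At $\mu=1$ the limiting correlation function has a $1/(\omega\ln^2\omega)$ tail, and the limiting return probability is asymptotically a stretched exponential. For $\mu$ slightly below 1 we locate the coupling at which the widths vanish, with relative error $O((1-\mu)^2)$. Near $\mu=1$ the same flow gives the frequency-integrated correlations on both sides of this threshold.**

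## 1 Introduction

Random matrices with power-law distributed entries [1] are used as models of resonances in Fock space, whose frequencies are observed to have a power-law distribution [2]. Adding strong diagonal disorder, as in the Rosenzweig-Porter model [3], gives the Lévy-Rosenzweig-Porter (LRP) ensemble [4, 5].

Lunkin and Tikhonov [6] calculated the correlation function $\beta(\omega)$ of the local density of states (LDOS) in this ensemble. They used a semi-classical approximation at a fixed tail index $1<\mu<2$. They found a plateau below a typical level width $\Gamma_0$, a tail $\omega^{-\mu}$ above it, and a stretched-exponential return probability. A supersymmetric treatment followed in [7, 8]. The coefficient in the formula for $\Gamma_0$ diverges as $\mu\to1$, and Ref. [8] notes that at any given coupling the theory fails below some $\mu_*>1$. Ref. [9] proposes two heuristic flow equations for the onset of delocalisation. One is of Berezinskii-Kosterlitz-Thouless (BKT) type, the other is not, and the choice between them is left open.

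The goal of this paper is to carry the result of [6] through $\mu=1$, with proofs. We take $N\to\infty$ first and assume a smooth diagonal density, positive at the energy considered. We then let the dimensionless coupling $g$ tend to zero, allowing $\mu$ to tend to 1 at the same time. The answers are expressed through the flow

$$r'(v)=g+(\mu-1)r+r^2,\qquad r(0)=0. \tag{1}$$

- Theorems 1 and 5 give $\Gamma_0$ with its prefactor, and the scaling limits of $\beta$ and of the return probability. They hold for $\mu\ge1$ bounded away from 2, and for $\mu<1$ with $g-(1-\mu)^2/4\gg g^{4/3}$. At fixed $\mu>1$ they reduce to the formulas of [6]. At $\mu=1$,
$$\Gamma_0=16e^{-\gamma_E}\,W\exp\Big(-\frac{\pi}{2\sqrt g}\Big), \tag{2}$$
where $W$ is an explicit bandwidth and $\gamma_E$ is Euler's constant.
- Proposition 6 gives the plateau, the tail and the long-time decay of the scaling functions at $\mu=1$.
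- Theorem 1 also shows that, for $\mu$ slightly below 1, the widths vanish below $g=\frac14(1-\mu)^2[1+O((1-\mu)^2)]$. Theorem 7 shows that, as $\mu\to1$, the normalised weight of $\beta$ in $[-\omega,\omega]$ falls short of 1 by $\pi r(\ln(W/\omega))$ to leading order. This holds for $\Gamma_0\ll\omega\le g$ in the range of the first item, and for all $\omega\le g$ below the threshold.

The closest rigorous work is that of Aggarwal, Bordenave and Lopatto [10]. For Lévy matrices without diagonal disorder and $\mu<1$ close to 1, they established the mobility edge predicted in [1, 11] and showed that it scales as $(1-\mu)^{-1}$. That result locates a transition, whereas we also need the size of the widths. On the Bethe lattice, an essential singularity of the width was derived at a physical level of rigour by matching an oscillating linearised solution to a cut-off [12, 13]. The same mechanism appears for travelling fronts [14], and it underlies our proof. Positive test functions were used for Anderson transfer operators in [15].

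The paper is organised as follows. Section 2 introduces the model and the cavity equation. Section 3, the main technical part, determines the level widths. Section 4 derives the correlation function and the return probability. Section 5 discusses the results informally. The appendices justify the cavity equation and prove two lemmas.

## 2 Preliminaries

### 2.1 Model

Let $H=H_D+H_L$ be a real symmetric $N\times N$ matrix. The diagonal matrix $H_D$ has i.i.d. entries $\xi_j$ with a fixed density $p$. We assume that its Fourier transform satisfies $\int(1+|t|)|\hat p(t)|\,dt<\infty$, as it does for Gaussian and Cauchy disorder. In particular, $p$ is bounded and Lipschitz.

The independent matrix $H_L$ has zero diagonal and entries $hN^{-1/\mu}Z_{jl}$ for $j<l$. The $Z_{jl}$ are i.i.d. and symmetrically distributed, with $x^\mu\,\mathbb P(|Z|>x)\to1$ as $x\to\infty$. Thus $p$ and $h$ are the $P_D$ and $h_0$ of [6].

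The energy $E$ lies in a fixed compact interval on which $p>0$. Put $a=\mu/2$, $\varepsilon=\mu-1$, and

$$\ln W_\pm=\int_0^\infty\Big(\frac{p(E\mp t)}{p(E)}-1_{t<1}\Big)\frac{dt}{t},\quad W=\sqrt{W_+W_-},\quad g=\mu h^\mu p(E)W^{-\varepsilon},\quad \lambda=|\varepsilon|+\sqrt g. \tag{3}$$

Once $N\to\infty$ has been taken, asymptotic statements refer to an arbitrary sequence of parameters with
$$h\to0,\qquad \mu\to\bar\mu\in[1,2).$$
We write $A\sim B$ for $A/B\to1$ and $A\gg B$ for $A/B\to+\infty$, and we pass to subsequences freely. Constants $c,C$ depend only on $p$, the energy interval and $\bar\mu$.

Brackets $\langle\cdot\rangle$ denote expectation. The letter $S$ denotes a positive stable variable, with
$$\langle e^{-tS}\rangle=e^{-t^a},\qquad \langle S^t\rangle=\Gamma(1-t/a)/\Gamma(1-t)\quad(t<a).$$
For $a=1/2$ its density is $L_{1/2}(x)=(2\sqrt\pi)^{-1}x^{-3/2}e^{-1/(4x)}$, and $\langle\ln S\rangle=\gamma_E$.

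### 2.2 Green function and cavity equation

The spectral measure of $H$ at site 1 has second moment $\xi_1^2+\sum_{l>1}H_{1l}^2$, which is tight in $N$. Hence $\xi_1$ and this measure converge jointly in law along subsequences. Fix any such limit, and let $G(z)$ be the corresponding limit of $(z-H)^{-1}_{11}$. All our results hold for every choice of the limit.

For $\operatorname{Im}z>0$, Appendix A gives

$$G=\frac1{z-\xi-\Sigma},\qquad \Sigma\overset{d}{=}\sum_jV_jG_j. \tag{4}$$

Here $\xi$ has density $p$ and is independent of $\Sigma$. The $V_j$ form a Poisson process of intensity $h^\mu aV^{-a-1}dV$, and the $G_j$ are independent copies of $G$.

At $z=E+i\varkappa/2$ write $\Sigma=X-i\gamma/2$. The Laplace functional of the Poisson process gives
$$\gamma=\gamma_0S,\qquad \gamma_0^a=\Gamma(1-a)h^\mu\langle|2\operatorname{Im}G|^a\rangle .$$
The scale $\gamma_0=\gamma_0(\varkappa)$ is continuous in $\varkappa>0$. Averaging over $\xi$ gives $\langle|G|^a\rangle\le C$. Therefore $|X|$ is stochastically dominated by $Ch^2S$, and

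$$\gamma_0\le Ch^2,\qquad \langle\min(1,|X|)\rangle\le Cg. \tag{5}$$

We use the variables

$$\Lambda=\frac{\varkappa+\gamma_0}2,\qquad \theta=\frac{\varkappa}{\varkappa+\gamma_0},\qquad y=\frac{\varkappa+\gamma}{2\Lambda}=\theta+(1-\theta)S. \tag{6}$$

Since $y$ lies between $1$ and $S$, its moments of any fixed order below $\bar\mu/2$ are bounded. This includes all negative orders.

### 2.3 LDOS correlation function

The LDOS with broadening $\delta$ is $\rho_\delta(E)=|\operatorname{Im}G(E+i\delta)|/\pi$. Define

$$\beta_\delta(\omega)=\frac{\langle\rho_\delta(E+\frac\omega2)\rho_\delta(E-\frac\omega2)\rangle}{p(E)^2},\qquad B(\varkappa)=\frac{\langle G(E+\frac{i\varkappa}2)G(E-\frac{i\varkappa}2)\rangle}{2\pi p(E)}. \tag{7}$$

The function $B$ is analytic for $\operatorname{Re}\varkappa>0$.

By our assumption on $\hat p$, the Stieltjes transform of $p$ and its derivative are bounded in the upper half-plane. This has three consequences.

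First, $\langle\rho_\delta(E)\rangle=p(E)+O(g+\delta)$. Normalising by $\langle\rho_\delta\rangle^2$, as in [6], would therefore change none of our results.

Second, for $z_1,z_2$ in the upper half-plane, the $\xi$-average of $G(z_1)G(z_2)$ is, up to sign, a divided difference of that transform. It is thus bounded. Hence, uniformly in $\omega\in\mathbb R$ and $\delta>0$,

$$\pi p(E)\beta_\delta(\omega)=\operatorname{Re}B(2\delta-i\omega)+O(1). \tag{8}$$

Third, for real $\varkappa>0$, averaging $|G|^2$ over $\xi$ gives

$$B(\varkappa)=\Big\langle\frac{1+O(\min(1,|X|+\Lambda y))}{\varkappa+\gamma}\Big\rangle,\qquad\text{so}\qquad \varkappa B(\varkappa)=\langle\theta/y\rangle+O(g+\varkappa). \tag{9}$$

It remains to find $\gamma_0(\varkappa)$.

## 3 The scale of the level widths

### 3.1 The result

If $\varepsilon>-2\sqrt g$, the solution of (1) blows up at the time

$$T=\int_0^\infty\frac{dr}{g+\varepsilon r+r^2}. \tag{10}$$

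When $k^2:=g-\varepsilon^2/4>0$, this equals $k^{-1}\big(\frac\pi2-\arctan\frac{\varepsilon}{2k}\big)$. If $\varepsilon\le-2\sqrt g$, we put $T=\infty$. In that case $r$ increases to $r_\infty=\frac12\big(|\varepsilon|-\sqrt{\varepsilon^2-4g}\big)\le\sqrt g$.

Define

$$\Gamma_0=c_\mu We^{-T},\qquad c_\mu=2\left[\frac{\sqrt\pi\,\Gamma(1-\frac\mu2)\,\Gamma(\frac{\mu+1}2)\,\Gamma(3-\frac2\mu)}{\Gamma(\frac\mu2)^2}\right]^{1/\varepsilon}. \tag{11}$$

The bracket equals 1 at $\mu=1$, with logarithmic derivative $3\ln2-\gamma_E$. So $c_\mu$ extends continuously by $c_1=16e^{-\gamma_E}$, which gives (2).

In this notation the width found in [6] is exactly $\Gamma_0^{\rm sc}=c_\mu W(g/\varepsilon^2)^{1/\varepsilon}$. Partial fractions in (10) give

$$\ln\frac{\Gamma_0^{\rm sc}}{\Gamma_0}\sim\frac{2g}{\varepsilon^3}\ln\frac{\varepsilon^2}g\qquad(\varepsilon>0,\ g\ll\varepsilon^2). \tag{12}$$

For $1\le\mu<2$ define $x_\mu(s)$ parametrically, with parameter $\zeta\ge0$, by

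$$x=(1+\varepsilon\Phi_\mu(\zeta))^{1/\varepsilon},\quad s=\zeta x,\quad \Phi_\mu(\zeta)=\frac{2-\mu}{\mu\Gamma(3-2/\mu)}\int_0^\infty t^{a-2}(1-e^{-\zeta t})e^{-t^a}dt. \tag{13}$$

At $\mu=1$ the first relation means $x=e^{\Phi_1(\zeta)}$. The map $\zeta\mapsto s$ is an increasing bijection of $[0,\infty)$. For $\mu>1$ one has $1+\varepsilon\Phi_\mu(\zeta)=\langle(\zeta+S)^{1-a}\rangle/\langle S^{1-a}\rangle$, so (13) is the self-consistency equation of [6].

The extended and localised regimes are

$$g-\tfrac14\min(\varepsilon,0)^2\gg g^{4/3}, \tag{E}$$

$$\varepsilon<0,\qquad g\le\tfrac14\varepsilon^2(1-C_0\varepsilon^2). \tag{L}$$

Condition (E) holds automatically when $\mu\ge1$. The constant $C_0$ is fixed by the next theorem.

**Theorem 1.**

*(a) Under (E), $\gamma_0(s\Gamma_0)/\Gamma_0\to x_{\bar\mu}(s)$, uniformly on bounded sets of $s>0$.*

*(b) There are constants $C_0,\lambda_0>0$ such that the following holds for all $\mu<1$ with $\lambda\le\lambda_0$. Under (L), $\gamma_0(\varkappa)\le\varkappa$ for all $\varkappa\le\lambda_0$. If instead $g\ge\frac14\varepsilon^2(1+C_0\varepsilon^2)$, then $\liminf_{\varkappa\to0}\gamma_0(\varkappa)>0$.*

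### 3.2 An exact equation for the joint law of the self-energy

Near $\mu=1$ we must keep the dependence between $X$ and $\gamma$. Put $q=\Lambda\operatorname{Re}G/|\operatorname{Im}G|$ and define the finite measure
$$m(dq)=h^\mu\Lambda^{-a}\big\langle|\operatorname{Im}G|^a;\ q\in dq\big\rangle,\qquad M=m(\mathbb R)=\frac{(1-\theta)^a}{\Gamma(1-a)} .$$

In (4) set $x_j=V_j|\operatorname{Im}G_j|/\Lambda$. The points $(x_j,q_j)$ form a Poisson process of intensity $ax^{-a-1}dx\,m(dq)$, and
$$y=\theta+\sum_jx_j,\qquad X=\sum_jx_jq_j.$$

The first relation in (4) gives $q=(E-\xi-X)/y$ and $|\operatorname{Im}G|/\Lambda=y^{-1}(q^2+\Lambda^2)^{-1}$. Changing variables from $\xi$ to $q$, we obtain

$$m(dq)=w(q)\phi(q)\,dq,\qquad w(q)=\frac{h^\mu}{(q^2+\Lambda^2)^a},\qquad \phi(q)=\langle y^{1-a}p(E-X-qy)\rangle. \tag{14}$$

We now use the Mecke formula [16, Theorem 4.1]. For a Poisson process $\Pi$ of intensity $n$ and a measurable $f\ge0$, it states that $\langle\sum_{z\in\Pi}f(z,\Pi)\rangle=\int\langle f(z,\Pi\cup\{z\})\rangle\,n(dz)$. Writing $y^{1-a}=y^{-a}(\theta+\sum_jx_j)$, we find

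$$\phi(q)=\phi_0(q)+\int K(q,q')\,m(dq'), \tag{15}$$

where $\phi_0(q)=\theta\langle y^{-a}p(E-X-qy)\rangle$ and

$$K(q,q')=a\Big\langle\int_0^\infty x^{-a}(y+x)^{-a}\,p\big(E-X-qy-x(q+q')\big)\,dx\Big\rangle. \tag{16}$$

No approximation has been made so far.

### 3.3 Reduction to the flow

In this subsection $\mu\to1$ and $\varkappa\to0$, at arbitrary rates. Put

$$L=\ln\frac{2W}\Lambda,\qquad c_*=\Big\langle\ln\frac4y\Big\rangle,\qquad F=\frac{2\theta\langle y^{-a}\rangle}{M}+c_*. \tag{17}$$

Then $L\to\infty$ by (5), and $c_*$ is bounded. At $a=1/2$, the bound $L_{1/2}(x)\le x^{-3/2}/(2\sqrt\pi)$ gives $\langle\ln\max(1,S)\rangle\le2/\sqrt\pi$. Since $\ln4-2/\sqrt\pi>1/4$, eventually $c_*\ge1/5$. Note also that $F\to\infty$ if and only if $M\to0$, that is, $\theta\to1$.

Introduce the coordinate $u(q)=\ln(W_{\operatorname{sgn}q}/|q|)$. Its dependence on the sign of $q$ absorbs the asymmetry of $p$ about $E$. For a pair $q,q'$ write
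$$u=u(q),\qquad u'=\max(u(q'),0),\qquad u_*=\min(u,u'),\qquad \varrho=\frac{\min(|q|,|q'|)}{\max(|q|,|q'|)}.$$
Finally, let $\ell(u)=\int_0^ue^{-\varepsilon v}dv$ and $D=\varrho(1-\varrho)^{-1/4}$.

**Lemma 2.** *Uniformly for $u(q)\ge0$ and $q'\notin\{0,q,-q\}$,*
$$\frac{K(q,q')}{a\,p(E)}=(1+O(\lambda^2))\,\ell(u_*)+c_*+o(1)+O(e^{-u_*/20})+O(e^{-\varepsilon u_*}D).$$

The proof is in Appendix B. The main term $\ell(\min(u,u'))$ is the Green function of a second-order differential operator, which suggests the following test function.

Take $\tilde g\in[g/2,2g]$, with flow $\tilde r$ and blow-up time $\tilde T$, and assume $L\le\tilde T$. The function $f(v)=\exp(-\int_0^v\tilde r)$ solves
$$f''-\varepsilon f'+\tilde gf=0,\qquad f(0)=1,\quad f'(0)=0.$$
It decreases, and it first vanishes at $\tilde T$ when $\tilde T$ is finite. Set $\psi(u)=f(L-u)$ for $0\le u\le L$ and $\psi(u)=1$ for $u>L$. Define
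$$\Psi(q)=\psi(u(q))1_{u(q)\ge0},\qquad \psi_0=\psi(0)\ge0,\qquad \psi_1=\psi'(0)>0 .$$
Then $\psi_0/\psi_1=1/\tilde r(L)$.

**Lemma 3.** *Uniformly in $q'\ne0$,*
$$\frac{\tilde g}g\int K(q,q')\Psi w\,dq=(1+O(\lambda^2))\,\psi(u')-\psi_0+\psi_1\big[c_*+o(1)+O(e^{-u'/20})\big].$$
*Moreover, $\frac{\tilde g}g\int\phi_0\Psi w\,dq\sim2\theta\langle y^{-a}\rangle\psi_1$.*

The proof is in Appendix C. Put $g_\pm=g(1\pm C_1\lambda^2)$, where $C_1$ is a large constant. Let $r_\pm$ and $T_\pm$ be the corresponding flows and blow-up times.

**Proposition 4.** *Eventually $L<T_-$, and*

$$\frac{1-o(1)}{r_+(L)}\le F\le\frac{1+o(1)}{r_-(L)}. \tag{18}$$

*The left inequality is asserted when $L\le T_+$.*

*Proof.* We first show that $m$ concentrates at large $u$. Integrating $p$ over $q$ in (14) gives, for each fixed $b>0$,
$$m(|q|>b)\le h^\mu b^{-\mu}\langle y^{-a}\rangle .$$
On the other hand, $\phi(q)\ge c$ for $|q|\le c$. To see this, restrict the average to $1\le S\le2$ and small $|X|$. Therefore $M\ge ch^\mu\int_\Lambda^cq^{-\mu}dq\gg h^\mu$. It follows that
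$$\int e^{-u'/20}\,m(dq')=o(M),\qquad \int\psi(u')\,m(dq')=\int\Psi\,dm+o(\psi_0M).$$

Multiply (15) by $(\tilde g/g)\Psi w$ and integrate. By Lemma 3, and because $c_*\ge1/5$,

$$\Big(\frac{\tilde g}g-1+O(\lambda^2)\Big)\int\Psi\,dm=M\big[(1+o(1))\psi_1F-(1+o(1))\psi_0\big]. \tag{19}$$

Choose $C_1$ larger than the constant in $O(\lambda^2)$. The left side is then nonnegative for $\tilde g=g_+$ and nonpositive for $\tilde g=g_-$. This proves the two inequalities in (18), provided that $L\le T_+$ and $L\le T_-$ respectively.

Suppose now that $L\ge T_-$ along a subsequence. The quantity $L$ is continuous in $\varkappa$ and negative for large $\varkappa$. So we can choose $\varkappa$ with $L=T_-$. Since $T_-\ge c/\lambda\to\infty$, these values of $\varkappa$ tend to zero. Now apply (19) with $\tilde g=g_-$. Here $\psi_0=0$, so the right side is positive while the left side is nonpositive. This is a contradiction. ∎

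### 3.4 Proof of Theorem 1

In part (a), put $\varkappa=s\Gamma_0$ with $s$ bounded, and $\zeta=\varkappa/\gamma_0$. Then $y=(1-\theta)(\zeta+S)$. It suffices to show that $\zeta$ is bounded and that $\gamma_0/\Gamma_0\sim x(\zeta)$, with $x(\zeta)$ given by (13) at $\bar\mu$. Indeed, we then have $s\sim\zeta x(\zeta)$, and we can invert this increasing function.

*Part (a) for $\bar\mu>1$.* Substituting $q=\Lambda t$ in (14) gives
$$M=h^\mu\Lambda^{-\varepsilon}\int\frac{\langle y^{1-a}p(E-X-\Lambda ty)\rangle}{(1+t^2)^a}\,dt\sim h^\mu\Lambda^{-\varepsilon}p(E)\frac{\sqrt\pi\,\Gamma(\varepsilon/2)}{\Gamma(a)}\langle y^{1-a}\rangle .$$
Here we used (5), dominated convergence, and the uniform integrability of $y^{1-a}$. Rearranging, $(\gamma_0/\Gamma_0^{\rm sc})^\varepsilon\sim1+\varepsilon\Phi_\mu(\zeta)$. By (12), $\Gamma_0^{\rm sc}\sim\Gamma_0$. Since $\Phi_\mu\ge0$, the variable $\zeta$ is bounded, and the claim follows.

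*Part (a) for $\bar\mu=1$.* Under (E),

$$0\le T_--T_+\le Cg\lambda^2\int_0^\infty\frac{dr}{(g_-+\varepsilon r+r^2)^2}=o(1). \tag{20}$$

For $\varepsilon\ge0$ this holds because the integral is at most $C/(g\lambda)$. For $\varepsilon<0$ we have $\lambda^2\le9g$, and the integral is at most $C(g_--\varepsilon^2/4)^{-3/2}=o(g^{-2})$.

We also use the identity
$$T_\pm-L=\int_{r_\pm(L)}^\infty\frac{dr}{g_\pm+\varepsilon r+r^2}.$$
An integral of this form tends to infinity if its lower limit $b$ tends to zero. It equals $1/b+o(1)$ if $b$ is bounded away from zero.

Suppose that $F\to\infty$. Then $\theta\to1$, so $2\Lambda\sim s\Gamma_0$ and $T_--L$ is bounded above. But (18) gives $r_-(L)\to0$, hence $T_--L\to\infty$. This contradiction shows that $F$ is bounded, and so is $\zeta$.

The right inequality in (18) now gives $T_--L\ge F-o(1)$. By (20), $L<T_+$. The left inequality then gives $T_+-L\le F+o(1)$. Thus $T=L+F+o(1)$. Inserting (17) and using $\langle\ln S\rangle\to\gamma_E$, we get
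$$\ln\frac{\gamma_0}{\Gamma_0}=2\sqrt\pi\,\zeta\langle(\zeta+S)^{-1/2}\rangle-\langle\ln(1+\zeta/S)\rangle+o(1),$$
where $S$ may be taken to have index $1/2$. The two averages combine into
$$2\zeta\int_0^\infty t^{-1/2}e^{-\zeta t-\sqrt t}\,dt-\int_0^\infty t^{-1}(1-e^{-\zeta t})e^{-\sqrt t}\,dt.$$
An integration by parts in (13) shows that this equals $\Phi_1(\zeta)$.

*Part (b).* Take $C_0=5C_1$. For small $\lambda$, condition (L) implies $T_+=\infty$, and the opposite condition implies $T_-<\infty$. Consider any sequence with $\lambda\to0$ and $\varkappa\to0$.

In the first case $r_+\le\sqrt{g_+}$. So $F\to\infty$ by (18), and $\gamma_0/\varkappa\to0$. In the second case $L<T_-$, which reads $\varkappa+\gamma_0>4We^{-T_-}$. Since the sequence is arbitrary, the corresponding inequalities hold for all $\lambda,\varkappa\le\lambda_0$, for some $\lambda_0>0$. ∎

## 4 LDOS correlations and return probability

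### 4.1 Frequencies of the order of the level width

As in [6], we select an energy by conditioning on the diagonal entry:
$$R(t|E)=\Big\langle\big|(e^{-iHt})_{11}\big|^2\ \Big|\ \xi_1\in I\Big\rangle,\qquad I=[E-h^\mu,E+h^\mu].$$
This is understood in the limit of Section 2.2. Define the scaling functions by

$$\widehat{\mathcal R}_\mu(s)=\int_0^\infty e^{-s\tau}\mathcal R_\mu(\tau)\,d\tau=\Big\langle\frac1{s+x_\mu(s)S}\Big\rangle,\qquad b_\mu(\Omega)=\frac1\pi\operatorname{Re}\widehat{\mathcal R}_\mu(0^+-i\Omega). \tag{21}$$

The existence of $\mathcal R_\mu$ and $b_\mu$ is part of the proof below.

**Theorem 5.** *Assume (E), and let $0<\delta\ll\Gamma_0$. Then, for fixed $\Omega_1<\Omega_2$,*
$$\beta_\delta(0)\sim\frac{\Gamma(1+2/\mu)}{\pi p(E)\Gamma_0},\qquad p(E)\int_{\Omega_1\Gamma_0}^{\Omega_2\Gamma_0}\beta_\delta(\omega)\,d\omega\to\int_{\Omega_1}^{\Omega_2}b_{\bar\mu}(\Omega)\,d\Omega .$$
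*Moreover, $R(\tau/\Gamma_0|E)\to\mathcal R_{\bar\mu}(\tau)$, uniformly for bounded $\tau\ge0$.*

*Proof.* We first check that $\Gamma_0$ is nearly constant on $I$. Estimate (24) at $\mu=1$ shows that $W$ is $\frac12$-Hölder in $E$. So for $E'\in I$ we have $g(E')/g(E)=1+O(\lambda\sqrt g)$. Condition (E) therefore holds at $E'$, and $\Gamma_0(E')\sim\Gamma_0(E)$. The last relation follows from (12) if $\bar\mu>1$, and from the calculation in (20) if $\bar\mu=1$. Also, Theorem 1 and (5) give $\Gamma_0=O(h^2)=o(h^\mu)$.

By Theorem 1, (9) and the Cauchy-Schwarz inequality,
$$\Gamma_0B(\Gamma_0s)\to\widehat{\mathcal R}_{\bar\mu}(s)$$
uniformly for bounded $s>0$. Since $\langle S^{-1}\rangle=\Gamma(1+2/\mu)$, formula (8) gives the value of $\beta_\delta(0)$.

For complex $s$, apply Cauchy-Schwarz to the product in (7) and use the same estimate at the energies $E\pm\omega/2$. This shows that $\Gamma_0B(\Gamma_0s)$ is bounded on each half-disc $\{\operatorname{Re}s>0,\ |s|\le A\}$, uniformly along the sequence. By Vitali's theorem it converges in the open half-plane. Its primitives are uniformly Lipschitz on half-discs, so they converge uniformly up to the imaginary axis. Together with (8), this proves the integrated statement.

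For the return probability, Parseval's identity gives
$$\varkappa\int_0^\infty e^{-\varkappa t}R(t|E)\,dt=\int_{\mathbb R}\Big\langle\frac{\varkappa}{\varkappa+\gamma}\,\rho_{\varkappa/2}(E')\ \Big|\ \xi\in I\Big\rangle\,dE',$$
where $\gamma$ is taken at $E'$. The factor $\varkappa/(\varkappa+\gamma)$ is at most 1, and without it the integral equals 1.

Take $\varkappa=s\Gamma_0$ and $E'=E+bh^\mu$ with fixed $|b|<1$. The $\xi$-average of $1_{\xi\in I}\,\rho_{\varkappa/2}(E')$ is the Poisson integral of $p1_I$ at the point $E'-X+i\Lambda y$. It is bounded, and it equals $p(E)+o(1)$ in probability because $|X|+\Lambda y=o(h^\mu)$ in probability. So the energies $E'\in I$ carry mass $1-o(1)$, and the whole integral tends to $s\widehat{\mathcal R}_{\bar\mu}(s)$.

Finally, $R(\tau/\Gamma_0|E)$ is the characteristic function of a symmetric probability measure, the law of a rescaled difference of two energies. We have shown that its integral of $s^2/(s^2+\Omega^2)$ converges for every $s>0$. The limit is $\langle\zeta/(\zeta+S)\rangle$, which tends to 1 as $s\to\infty$. The measures are therefore tight and have a unique limit point. Their characteristic functions converge locally uniformly. ∎

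### 4.2 The marginal scaling functions

By Theorem 5, every sequence in (E) with $\mu\to1$ has the same scaling functions, whatever the ratio $\varepsilon/\sqrt g$.

**Proposition 6.** *One has $b_1(0)=2/\pi$, and*
$$b_1(\Omega)\sim\frac{\pi}{2\Omega\ln^2\Omega}\quad(\Omega\to\infty),\qquad \mathcal R_1(\tau)\sim\sqrt e\;e^{-\sqrt\tau}\quad(\tau\to\infty).$$

*Proof.* Put $\Theta(\zeta)=\langle\zeta/(\zeta+S)\rangle$ and $\Phi=\Phi_1=2\sqrt\pi\langle\sqrt{\zeta+S}-\sqrt S\rangle$. Then
$$s\widehat{\mathcal R}_1(s)=\Theta(\zeta),\qquad \ln s=J(\zeta):=\ln\zeta+\Phi(\zeta).$$
The density $L_{1/2}$, extended by zero, is smooth with integrable derivatives. Moving derivatives onto it shows that $\Theta$ and $\Phi$ are $C^1$ in the closed upper half-plane, with $\Theta'(0)=\Phi'(0)=2$. Since $|\sqrt{\zeta+S}+\sqrt S|\ge|\zeta|^{1/2}$ there, dominated convergence gives $\Phi\sim2\sqrt{\pi\zeta}$ at infinity.

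*Analytic continuation.* In the upper half-plane $\operatorname{Im}J'<0$, so $J$ is injective. Also $|J|\to\infty$ at $0$ and at $\infty$. On the real axis, $\operatorname{Im}J$ is either $0$ or larger than $\pi$. The image of $J$ thus meets the strip $0<\operatorname{Im}J\le\pi$ in a nonempty, relatively open and closed set, so it contains the strip.

Hence $\zeta(s)$ continues to $0<\arg s\le\pi$, with values in the upper half-plane. It satisfies $\zeta\sim s$ as $s\to0$, which gives $b_1(0)=2/\pi$. As $s\to\infty$ it satisfies $\zeta\sim\ln^2|s|/(4\pi)$.

*High frequencies.* For large $\zeta$ with $\operatorname{Re}\zeta>0$, we have $J'\sim\sqrt{\pi/\zeta}$ and $\Theta'=\langle S/(\zeta+S)^2\rangle\sim\frac{\sqrt\pi}4\zeta^{-3/2}$. Therefore
$$\frac{d\Theta}{d\ln s}\sim\frac1{4\zeta}\sim\frac{\pi}{\ln^2|s|}.$$
Integrating along the arc from $s=\Omega$ to $s=i\Omega$ gives $\operatorname{Im}\Theta\sim\pi^2/(2\ln^2\Omega)$. The tail follows from $b_1(\Omega)=\operatorname{Im}\Theta/(\pi\Omega)$.

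*Long times.* The function $s\mapsto\Theta(\zeta(s))$ is analytic off the negative axis and preserves the upper half-plane. On the positive axis it increases from 0 to 1. Any such function has the form $\int\frac{s}{s+\gamma}P(d\gamma)$ with a probability measure $P$ on $(0,\infty)$ [17, Theorem 6.2]. By Stieltjes inversion,
$$\mathcal R_1(\tau)=\int_0^\infty e^{-\gamma\tau}P(\gamma)\,d\gamma,\qquad \pi\gamma P(\gamma)=\operatorname{Im}\Theta\big(\zeta(-\gamma+i0)\big).$$

Let $\gamma\to0$ and write $\zeta=-\alpha+i\alpha'$. The condition $\operatorname{Im}J=\pi$ reads $\alpha'/\alpha=\tan\operatorname{Im}\Phi(\zeta)$, while
$$\operatorname{Im}\Phi(\zeta)=2\sqrt\pi\langle(\alpha-S)_+^{1/2}\rangle+O(\alpha').$$
Hence $\alpha'=O(\alpha^{5/2}L_{1/2}(\alpha))$, and
$$\operatorname{Im}\Theta=\pi\alpha L_{1/2}(\alpha)+O(\alpha')\sim\pi\alpha L_{1/2}(\alpha).$$

The real part of $J$ gives $\ln\gamma=\ln\alpha-2\alpha+o(\alpha)$, that is, $1/\alpha=1/\gamma-2+o(1)$. Thus $P(\gamma)\sim L_{1/2}(\alpha)\sim\sqrt e\,L_{1/2}(\gamma)$. The Laplace transform of $L_{1/2}$ is $e^{-\sqrt\tau}$, and rates bounded away from zero contribute an exponentially small amount. This proves the last claim. ∎

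### 4.3 Higher frequencies and the localised side

**Theorem 7.** *Let $\mu\to1$, $0<\omega\le g$ and $v=\ln(W/\omega)$. Assume one of the following:*

1. *(E) holds and $\omega\gg\Gamma_0$;*
2. *(L) holds;*
3. *$\varepsilon=-2\sqrt g$ and $v=O(g^{-1/2})$.*

*Then*

$$1-p(E)\int_{-\omega}^{\omega}\beta_\delta(\omega')\,d\omega'\sim\pi r(v), \tag{22}$$

*where $\delta\to0$ is taken before the weak-coupling limit, as either an upper or a lower limit.*

*Proof.* We first show that $r_\pm(v+O(1))\sim r(v)\to0$. In all three cases $r(v+O(1))\to0$. Also $r(v)\ge g\int_0^ve^{-|\varepsilon|t}dt\gg g$. Hence $r'/r=g/r+\varepsilon+r\to0$, and $r(v+O(1))\sim r(v)$.

In case 1, by (20), the times at which $r_\pm$ and $r$ reach any given level differ by $o(1)$. This proves the claim.

In cases 2 and 3 we have $r_+\le\sqrt{g_+}$ up to time $v+O(1)$. In case 3 this holds because $r_+(t/\sqrt g)/\sqrt g\to t/(1+t)$ locally uniformly. Put $\eta=\sqrt{1-g_-/g_+}=O(\lambda)$. Substitution shows that $(1-\eta)r_+$ is a subsolution of the equation for $r_-$ as long as $r_+^2\le g_+$. So $(1-\eta)r_+\le r_-\le r\le r_+$, which proves the claim in these cases too.

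Now take $\varkappa=\omega$ or $\varkappa=2\omega$. Then $L\le v+\ln4<T_+$, and (18) gives $F\to\infty$. Therefore $\theta\to1$, $L=v+O(1)$ and $F\sim2/M$. By (18) again, $M\sim2r(v)$. Furthermore,
$$1-\langle\theta/y\rangle=\int_0^\infty e^{-t}\big(1-e^{-(t(1-\theta)/\theta)^a}\big)dt\sim\Gamma(1+a)\Gamma(1-a)M\sim\pi r(v).$$
Since $g+\varkappa=o(r(v))$, formula (9) gives $1-\varkappa B(\varkappa)\sim\pi r(v)$.

The function $B(\cdot+2\delta)$ is bounded and analytic in the right half-plane. Its Poisson representation and (8) give
$$Q(\varkappa):=p(E)\int\frac{\varkappa^2\,\beta_\delta(\omega')}{\varkappa^2+\omega'^2}\,d\omega'=\varkappa B(\varkappa+2\delta)+O(\varkappa).$$
For all real $x$,
$$\Big|\frac1{1+x^2}-1_{|x|\le1}\Big|\le\frac53\Big(\frac4{4+x^2}-\frac1{1+x^2}\Big).$$
Since $\beta_\delta\ge0$, the quantity $p(E)\int_{-\omega}^\omega\beta_\delta$ differs from $Q(\omega)$ by at most $\frac53[Q(2\omega)-Q(\omega)]$. After $\delta\to0$, this bound is $o(r(v))$. ∎

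Under (L) there is no lower bound on $\omega$. So a weight $1-(1+o(1))\pi r_\infty$ is concentrated at zero frequency. At the edge of (L), this weight is $1-\frac\pi2(1-\mu)$ to first order.

## 5 Discussion

The remarks in this section are interpretations, and the proofs do not rely on them.

The three terms of the flow have simple meanings. The constant $g$ is the rate of direct resonances per unit of $\ln(1/\omega)$. The term $\varepsilon r$ accounts for the power-law scaling of the hopping. The term $r^2$ describes resonances generated by earlier ones.

At $\mu=1$ all scales contribute, and a large width comes together with a large real shift, which can move the level out of the band. This is the origin of the combination $q+q'$ in (16). Setting $X=0$ in (14) would give the exponent $\sqrt{2/g}$ instead of $\pi/(2\sqrt g)$. By (12), the semi-classical width loses its prefactor already when $g\ln(\varepsilon^2/g)$ is comparable to $\varepsilon^3$. This is in line with the slow convergence reported in [6].

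Differentiating (22) formally gives
$$\beta(\omega)\approx\frac{\pi r'(v)}{2p(E)\,\omega},\qquad r'(v)=\frac{k^2}{\sin^2\big(k(T-v)\big)},$$
where $k$ may be imaginary. For $g\ll\varepsilon^2$ and $\varepsilon\ln(\omega/\Gamma_0)\gg1$, this is the law $\omega^{-\mu}$ of [6]. Closer to $\Gamma_0$ it becomes the tail of Proposition 6. In the range of Theorem 7 we have proved only the integrated form. A logarithmically corrected $1/\omega$ law was also found on random regular graphs in [18].

In the variables $n=r'$ and $\vartheta=-\varepsilon-2r$, the flow reads $n'=-\vartheta n$, $\vartheta'=-2n$. These are the Kosterlitz equations. For $\mu<1$ and $g^{4/3}\ll g-\varepsilon^2/4\ll g$, Theorem 1 gives the corresponding law $\ln(W/\Gamma_0)\sim\pi(g-\varepsilon^2/4)^{-1/2}$. This supports the BKT scenario of [9] near $\mu=1$, although our $r$ is a spectral weight rather than a count of Jacobi rotations.

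Three questions remain open here. We do not determine the phase inside the strip $|g-\varepsilon^2/4|\le Cg^2$ for $\mu<1$. We do not control finite-size corrections. Finally, Proposition 6 concerns the limiting functions, so it does not describe $t\to\infty$ at fixed coupling.

## Appendix A. Validity of the cavity equation

Equation (4) goes back to [1], and rigorous treatments of such equations are in [19]. We include the argument for our setting. Fix $h$, $\mu$ and $z$, let $\eta=\operatorname{Im}z>0$, and let $G^{(j)}$ be the resolvent with site $j$ removed. The Schur formula gives the first relation in (4), with
$$\Sigma=\sum_{k,l\ne1}H_{1k}G^{(1)}_{kl}H_{l1}.$$

Truncate the entries $H_{1k}$ at a level $A$. This changes nothing outside an event of probability $O(A^{-\mu})$. The truncated entries are symmetric, with second moment $O_A(1/N)$. Since $\sum_{k,l}|G^{(1)}_{kl}|^2\le N/\eta^2$, the sum over $k\ne l$ has second moment $O_A(1/N)$. It therefore vanishes in probability.

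Next, the Ward identity gives
$$\sum_{k\ne j}|G_{kk}-G^{(j)}_{kk}|=\sum_{k\ne j}\frac{|G_{kj}|^2}{|G_{jj}|}\le\frac1\eta .$$
So deleting or resampling one row changes $N^{-1}\sum_k\varphi(G_{kk})$ by $O(1/N)$, for any bounded Lipschitz $\varphi$. By the Efron-Stein inequality, its variance is $O(1/N)$. Hence the empirical law of the $G^{(1)}_{kk}$ converges in probability to the law of $G$ along our subsequence.

Finally, the tail assumption gives, uniformly for bounded real $t$,
$$N\big(\langle e^{itH_{1k}^2}\rangle-1\big)\to h^\mu\int_0^\infty(e^{itV}-1)\,aV^{-a-1}dV .$$
Conditionally on $G^{(1)}$, the characteristic function of $\sum_kH_{1k}^2G^{(1)}_{kk}$ therefore converges to that of the Poisson sum in (4).

## Appendix B. Proof of Lemma 2

We may assume $|\varepsilon|\le1/10$, so that $\langle y^t\rangle\le C$ for $-2\le t\le2/5$. Put $\sigma=q+q'$ and $E_1=E-X-qy$. Split
$$x^{-a}(y+x)^{-a}=j_y(x)+x^{-\mu}1_{x>1},$$
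and write $K/a=I_1+I_2$ accordingly.

**The term $I_1$.** We have $|j_y(x)|\le y^{-1/5}x^{1/5-\mu}$ for $x<1$, and $|j_y(x)|\le y^{1/5}x^{-1/5-\mu}$ for $x>1$. Hence
$$\int_0^\infty|j_y(x)|(1+x)^{1/20}dx\le C(y^{1/5}+y^{-1/5}),$$
and $I_1=O(1)$. At $\mu=1$, direct integration gives $\int j_y\,dx=\ln(4/y)$. By dominated convergence and uniform integrability, $\langle\int j_y\,dx\rangle=c_*+o(1)$.

Since $p$ is bounded and Lipschitz,
$$|p(E_1-x\sigma)-p(E)|\le C\big[\min(1,|X|)+(|q|y)^{1/20}+(x|\sigma|)^{1/20}\big].$$
Using (5) and Cauchy-Schwarz for the first term, we obtain

$$I_1=p(E)c_*+o(1)+O(|q|^{1/20}+|\sigma|^{1/20}). \tag{23}$$

If $|\sigma|\ge1$, then $u_*=O(1)$ and $I_2\le1/|\sigma|\le1$, so the lemma holds. From now on $|\sigma|<1$. Then $\max(|q|,|q'|)$ is comparable to $e^{-u_*}$, and the last error in (23) is $O(e^{-u_*/20})$.

**The term $I_2$.** Let $\pm$ be the sign of $\sigma$, and put
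$$U_\pm(E_1)=\int_0^\infty t^{-\mu}\big[p(E_1\mp t)-p(E_1)1_{t<1}\big]dt .$$
Substituting $t=x|\sigma|$ gives
$$I_2=\langle p(E_1)\rangle\,\ell\big(\ln(1/|\sigma|)\big)+|\sigma|^\varepsilon\langle U_\pm(E_1)\rangle+O(|\sigma|).$$

Differentiation in $\mu$ gives $U_\pm(E)=p(E)\ln W_\pm+O(|\varepsilon|)$. Moreover,

$$|U_\pm(E_1)-U_\pm(E)|\le C\min(1,|E_1-E|)^{1/2}. \tag{24}$$

To prove (24) on $t<1$, bound the difference of the brackets by $C\min(t,|E_1-E|)$. On $t>1$, use Cauchy-Schwarz and $\|p(\cdot+d)-p\|_2^2\le C\min(1,|d|)$.

With (5), it follows that
$$\langle p(E_1)\rangle=p(E)+O(g+|q|^{2/5}),\qquad \langle U_\pm(E_1)\rangle=p(E)\ln W_\pm+O(\lambda+|q|^{2/5}).$$
For bounded $b$ we have $\ell(u+b)=\ell(u)+e^{-\varepsilon u}(b+O(|\varepsilon|))$. Therefore

$$\frac{I_2}{p(E)}=\ell\Big(\ln\frac{W_\pm}{|\sigma|}\Big)+O(g+|q|^{2/5})\,\ell\Big(\ln\frac1{|\sigma|}\Big)+O(\lambda+|q|^{2/5})\,|\sigma|^\varepsilon+O(|\sigma|). \tag{25}$$

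**Passing to $u_*$.** The sign of $\sigma$ is that of whichever of $q,q'$ has the larger modulus. The ratio $|\sigma|/\max(|q|,|q'|)$ equals $1+\varrho$ or $1-\varrho$. The orderings by modulus and by $u(\cdot)$ can disagree only when $\varrho\ge c$.

Thus $\ln(W_\pm/|\sigma|)$ differs from $u_*$ by $O(\varrho+|\ln(1-\varrho)|)$. There is a further $O(1)$ if $u(q')<0$, in which case $u_*=0$. Between the two points, $\ell'\le Ce^{-\varepsilon u_*}(1-\varrho)^{-1/10}$. Hence
$$\ell\big(\ln(W_\pm/|\sigma|)\big)=\ell(u_*)+O(e^{-\varepsilon u_*}D)+O(e^{-u_*/20}).$$
In the same way,
$$\ell\big(\ln(1/|\sigma|)\big)\le\ell(u_*)+Ce^{-\varepsilon u_*}(1+D),\qquad |\sigma|^\varepsilon\le Ce^{-\varepsilon u_*}(1+D).$$

Insert these bounds into (25). Use $|q|\le Ce^{-u_*}$, $g\le\lambda^2$, and
$$\lambda e^{-\varepsilon u_*}=\lambda-\lambda\varepsilon\,\ell(u_*)=o(1)+O(\lambda^2)\ell(u_*).$$
Every error then has one of the forms stated in the lemma. ∎

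## Appendix C. Proof of Lemma 3

Let $\nu_0(du)=\tilde ge^{\varepsilon u}\psi(u)1_{[0,L]}(u)\,du$. The differential equation for $f$ gives $e^{\varepsilon u}\psi'(u)=\nu_0([u,\infty))$. Therefore

$$\int d\nu_0=\psi_1,\qquad \int\ell(u_*)\,\nu_0(du)=\psi(u')-\psi_0. \tag{26}$$

It also gives $1-f(v)\le\tilde gv^2e^{|\varepsilon|v}$. In particular, $f\ge1/2$ on $[0,2c/\lambda]$ for a small constant $c$.

**Two bounds on $\psi$.** Write $\bar\psi=\psi(u')+\psi_1$ and $\ell_L=\ell(\min(L,u'))$. We claim that

$$\psi(u)\le C\bar\psi\,e^{(u-u')_+/4},\qquad \tilde ge^{\varepsilon L}\ell_L\le C\lambda\,\psi(u'). \tag{27}$$

The function $e^{\varepsilon u}\psi'(u)$ is nonnegative and decreasing. So $\psi'(u')\le C\psi_1$ for $u'\le1$, and $\psi'(u')\le C\int_{u'-1}^{u'}\psi'\le C\psi(u')$ for $u'>1$. For $u>u'$ we have $\psi(u)\le\psi(u')+\psi'(u')\ell(u-u')$. This proves the first bound.

If $L\le2c/\lambda$, the second bound follows from $\psi\ge1/2$ and $\tilde ge^{\varepsilon L}\ell_L\le CgL$. Otherwise, restrict the second integral in (26) to $L-c/\lambda\le u\le L$. There $\psi\ge1/2$, while $e^{\varepsilon u}$ and $\ell(u_*)$ are comparable to $e^{\varepsilon L}$ and $\ell_L$. This proves the second bound.

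**The true weight.** Let $\nu$ be the image of $(\tilde g/g)\,a\,p(E)\Psi w\,dq$ under $q\mapsto u(q)$. Its density on $u\ge0$ is
$$\tilde ge^{\varepsilon u}\psi(u)\cdot\frac12\sum_\pm\Big(\frac W{W_\pm}\Big)^{\varepsilon}\Big[1+4\Big(\frac{W}{W_\pm}\Big)^2e^{2(u-L)}\Big]^{-a}.$$
Put $\chi_0=\cosh(\varepsilon\ln(W/W_+))=1+O(\varepsilon^2)$. Then

$$\nu=\chi_0\nu_0+\tilde ge^{\varepsilon L}\chi(u-L)\psi(u)\,du,\qquad |\chi(v)|\le Ce^{-|v|},\qquad \int_{\mathbb R}\chi=O(|\varepsilon|). \tag{28}$$

For the last estimate, note that $\int\chi$ is a smooth function of $\varepsilon$. At $\varepsilon=0$ we use
$$\int_{\mathbb R}\big[(1+b^2e^{2v})^{-1/2}-1_{v<0}\big]dv=\ln(2/b).$$
The contributions of $b=2W/W_+$ and $b=2W/W_-$ cancel.

For fixed $A$, the lower bound $f\ge1/2$ gives $\psi_1\ge cA\,\tilde ge^{\varepsilon L}$ eventually. So $\tilde ge^{\varepsilon L}=o(\psi_1)$. Since $\psi$ is increasing, we also have
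$$\nu([0,A])\le C\tilde gA\,\psi(A),\qquad \psi_1\ge\tilde g\,\psi(A)\int_A^Le^{\varepsilon u}du,$$
and the last integral tends to infinity. Hence

$$\int d\nu\sim\psi_1,\qquad \int e^{-u/20}\,d\nu=o(\psi_1). \tag{29}$$

As in (23), $\phi_0(q)=\theta p(E)\big[\langle y^{-a}\rangle+o(1)+O(e^{-u/20})\big]$. Together with (29) and $a\to1/2$, this proves the second statement of the lemma.

**The main term.** We show that

$$\int\ell(u_*)\,d\nu=\psi(u')-\psi_0+O(\lambda^2\bar\psi). \tag{30}$$

By (26), only the term with $\chi$ in (28) needs a bound. Write $\ell(u_*)=\ell_L+[\ell(u_*)-\ell_L]$.

The bound on $1-f$ and (28) give
$$\int_0^\infty\chi(u-L)\psi(u)\,du=O(|\varepsilon|+g+e^{-L}).$$
By (27), the part containing $\ell_L$ is therefore $O(\lambda^2\psi(u'))+O(ge^{-L/4})$.

The difference $\ell(u_*)-\ell_L$ vanishes when $u'\le\min(u,L)$. Its modulus is always at most $e^{-\varepsilon L}|u-L|e^{|\varepsilon||u-L|}$. So it contributes $O(ge^{-(L-u')_+/4})$.

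The first bound in (27) at $u=L$ gives $e^{-L/4}\le e^{-(L-u')_+/4}\le C\bar\psi$. This proves (30).

**The error terms of Lemma 2.** By (29),
$$\int e^{-u_*/20}\,d\nu=\psi_1\big[o(1)+O(e^{-u'/20})\big].$$
For the term with $D$, use $w\,dq\le Cge^{\varepsilon u}dq/|q|$, the inequality $u-u_*\le\ln(1/\varrho)+C$, and (27). They give
$$\int e^{-\varepsilon u_*}D\,\Psi w\,dq\le Cg\bar\psi\int_0^1\varrho^{-1/4-1/10}(1-\varrho)^{-1/4}d\varrho=O(\lambda^2\bar\psi).$$

Now integrate Lemma 2 against $(\tilde g/g)\,a\,p(E)\Psi w\,dq$, and use (29), (30) and the last two estimates. Since $\lambda^2\psi_1=o(\psi_1)$, this gives the first statement of the lemma. ∎
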